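# EFFICIENT ESTIMATION AND A SHARP SMOOTHNESS THRESHOLD IN GENERALIZED VARYING COEFFICIENT MODELS WITH UNKNOWN LINK AND VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a generalized varying-coefficient model with an unknown link, linear functionals of the link and the coefficients are known to admit efficient estimators when all functions have two bounded derivatives and the response follows an exponential family. We determine how much smoothness is needed when the covariate density is unknown and only bounded above and below on a cube. Let the coefficients and the link, which is nonconstant near the origin, lie in given Hölder balls of orders $s$ and $r$. For functionals that weight the link smoothly, we construct an estimator that is uniformly $\sqrt n$-consistent if $\min(s,r,sr)>1/2$. If $\min(s,r,sr)<1/2$ and the balls are large enough, no such estimator exists for any nontrivial functional. When $s=r$, the threshold is $1/\sqrt2$. Above the threshold, the estimator is semiparametrically efficient at interior points where the link has a square-integrable derivative. With two bounded derivatives, and a nonsingular conditional covariance of the response and its square, we also attain the efficiency bound of the model with unknown link and variance functions without assuming an exponential family.

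*Key words and phrases:* Balancing weights, generalized varying coefficient models, minimax lower bound, semiparametric efficiency, unknown link function.

## 1. Introduction

Generalized varying-coefficient models let the effects of covariates $\mathbf X\in\mathbb R^d$ on a response $Y$ change with an index variable $U$ (Hastie and Tibshirani (1993); Cai, Fan and Li (2000)). A wrongly specified link distorts these effects, so Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015) estimated the link from the data. Lin et al. (2022) also left the variance function unspecified, as Chiou and Müller (1998) had done for constant coefficients. Their model, abbreviated GVULV, is

$$\mu=E(Y|\mathbf X,U)=g\{\mathbf X'\beta(U)\},\qquad Var(Y|\mathbf X,U)=V(\mu).\tag{1.1}$$

Their Theorem 3 gives a $\sqrt n$-consistent estimator of

$$\tau=\int_{-1}^1\psi(u)'\beta(u)\,du+\int_{-1}^1\psi_g(z)g(z)\,dz,\tag{1.2}$$

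which is efficient when the response follows an exponential family. The theorem assumes bounded second derivatives of $\beta$, $g$ and $V$, undersmoothing, a unique root of a population equation, and the invertibility of two operators. This leaves two questions: how smooth must $\beta$ and $g$ be, and what is efficient outside exponential families?

Two lines of work are related. The first concerns unknown links. Efficiency has been studied for a finite-dimensional index (Ding and Nan (2011); Kuchibhotla and Patra (2020)), for such an index with a parametric variance function (Hristache, Li and Patilea (2016)), and for a smooth additive index (Lin et al. (2018)). For compositions of unknown functions, Horowitz and Mammen (2007), Schmidt-Hieber (2020), and Saidi and Kuchibhotla (2026) obtained nonparametric rates. The second line concerns balancing weights. Hirshberg and Wager (2021) showed that they estimate linear functionals of a regression function efficiently under a Donsker condition, with no smoothness of the design. However, (1.2) is nonlinear in the regression function. Extensions to index models linearize the link, and either take it to be known with three bounded derivatives (Hirshberg and Wager (2018)) or estimate its first two derivatives (Meza (2025)).

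We let $\beta$ and $g$ lie in given Hölder balls of orders $s$ and $r$, with $g$ nonconstant near zero. The design density is only assumed to be bounded above and below on a cube. Put

$$\alpha=\min(s,\,r,\,sr).$$

This is the effective smoothness of Schmidt-Hieber (2020) for the present composition. For smooth, compactly supported $\psi_g$, we show that uniform $\sqrt n$-consistency is attainable when $\alpha>1/2$. When $\alpha<1/2$ and the balls are large enough, it is impossible for every nontrivial functional. Above the threshold, our estimator is efficient at interior points where the link has a square-integrable derivative. Thus the common order of smoothness falls from $2$ to any number above $1/\sqrt2$, and cannot fall below $1/\sqrt2$.

Under two bounded derivatives and a nonsingular conditional covariance of $(Y,Y^2)$, we also attain the efficiency bound of (1.1) without an exponential family, for monotone and nonmonotone links alike. Identifiability and the required invertibility are proved from our conditions.

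Section 2 formulates the model and defines the estimator. Section 3 states its large-sample properties and the lower bound, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. Estimation of the GVULV Model

### 2.1. Model formulation

We observe independent copies $(Y_i,\mathbf X_i,U_i)$, $i=1,\dots,n$, with $(\mathbf X_i,U_i)\in[-1,1]^{d+1}$. For simplicity, $n=2N$ is even. A prime denotes a transpose, a dot a derivative, $\|\cdot\|$ the Lebesgue $L_2$ norm, and $e_1$ the first unit vector of $\mathbb R^d$.

Let $\ell$ be the largest integer less than $s$. The class $C_L^s$ consists of the functions whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, the last being Hölder of order $s-\ell$ with constant $L$. Vectors are treated componentwise. The domain is $[-1,1]$ for $\beta$, and $\mathbb R$ for the other functions. Fix $a\in(0,1/2)$ and $L>1$, and impose the identifiability conditions

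$$\int_{-1}^1\beta_1(u)\,du=2,\qquad \beta_1\ge2a,\qquad \max_{|z|\le a}|g(z)-g(0)|\ge 1/L.\tag{2.1}$$

The range of the index $Z=\mathbf X'\beta(U)$ then contains $[-1,1]$. Lin et al. (2022) fix the scale of $\beta$ at a single point. We use an integral because point values are estimated more slowly than $n^{-1/2}$, and an error of scale passes into $\tau$.

We treat three specifications of the form

$$E(T|\mathbf X=x,U=u)=m_\theta(x,u)=G\{x'\beta(u)\},\qquad\theta\in\Theta,\tag{2.2}$$

each subject to (2.1).

- $\Theta_1$: $T=Y$, $G=g$, and $\theta=(\beta,g)\in C_L^s\times C_L^r$. The variance has no prescribed form or smoothness.
- $\Theta_2$: $T=(Y,Y^2)'$, $G=(g,g_2)'$, and $\theta=(\beta,G)\in C_L^s\times C_L^r$. The variance is a function of the index.
- $\Theta_V$: $T=(Y,Y^2)'$, $G=(g,\,g^2+V\circ g)'$, and $\theta=(\beta,g,V)$ with all three in $C_L^2$. This is model (1.1), with $s=r=\alpha=2$.

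We write $\tau(\theta)$ for (1.2), $\varepsilon=T-m_\theta(\mathbf X,U)$, and $\Sigma=Var(T|\mathbf X,U)$. Set

$$\delta_n=n^{-\alpha/(2\alpha+1)},\qquad \rho_n=\delta_n\log^2n,\qquad b_n=\begin{cases}n^{-1/2}/\log n,&\alpha>1/2,\\ n^{-\alpha}\log^5n,&\alpha\le1/2.\end{cases}$$

### 2.2. Pilot estimation of $\theta$ and $\Sigma$

Split the sample into halves, and use the first half here. Let $\mathcal N$ be a smallest subset of $\Theta$ whose regression functions form a $\delta_n$-net of $\{m_\theta:\theta\in\Theta\}$ in the supremum norm. Let $\hat\theta$ minimize $\sum_i|T_i-m_\theta(\mathbf X_i,U_i)|^2$ over $\mathcal N$, and put $\hat m=m_{\hat\theta}$.

To obtain $\hat\Sigma$, average $T_iT_i'$ within cubic cells of side $1/\log n$, subtract $\hat m\hat m'$, and truncate the eigenvalues to $[1/L,L]$.

### 2.3. Estimation of the weights when $\hat\theta$ and $\hat\Sigma$ are given

Let $P_N$ denote the average over the second half, and let $\hat\Theta=\{\tilde\theta\in\Theta:\|m_{\tilde\theta}-\hat m\|\le\rho_n\}$. Attach to each observation in this half a weight $\gamma_i$ with the dimension of $T$. The weights $\hat\gamma$ minimize $P_N(\gamma'\hat\Sigma\gamma)$ subject to

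$$\sup_{\tilde\theta\in\hat\Theta}\Big|P_N\{\gamma'(m_{\tilde\theta}-\hat m)\}-\{\tau(\tilde\theta)-\tau(\hat\theta)\}\Big|\le b_n.\tag{2.3}$$

The objective is strictly convex, and the constraint set is closed and convex. If that set is empty, put $\hat\gamma=0$.

### 2.4. An algorithm for estimating $\tau$

- Compute $\hat\theta$ and $\hat\Sigma$ from one half, and $\hat\gamma$ from the covariates of the other.
- Form $\tau(\hat\theta)+P_N\{\hat\gamma'(T-\hat m)\}$ and $P_N(\hat\gamma'\hat\Sigma\hat\gamma)$.
- Exchange the halves and repeat. The averages of these two quantities over the two runs are $\hat\tau$ and $\hat\sigma^2$.

**Remark 1.** Correcting a pilot by weighted residuals follows Hirshberg and Wager (2021), minimizing variance under a balance constraint follows Zubizarreta (2015), and the sample splitting follows Schick (1986). Constraint (2.3) uses the nonlinear model itself, so neither $\dot g$ nor the design density is estimated.

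**Remark 2.** Linearizing the link leaves the product of the errors in $\beta$ and $\dot g$. At the usual nonparametric rates, this product is $o(n^{-1/2})$ only if $s(r-1)>3/4$. Our proof moves the perturbation of the index onto a smooth weight by a change of variables, an idea related to the integration by parts of Powell, Stock and Stoker (1989). The remainder is then quadratic in the regression error, however rough the link is.

## 3. Large-Sample Properties

We use the following regularity conditions.

(C1) $(\mathbf X,U)$ has a density $f$ on $[-1,1]^{d+1}$ with $1/L\le f\le L$.

(C2) Equation (2.2) holds for some $\theta\in\Theta$.

(C3) $E\{\exp(|Y|/L)|\mathbf X,U\}\le L$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.

(C4) $\psi$ is bounded and measurable, and $\psi_g$ is twice continuously differentiable with compact support in $(-1,1)$.

(C5) Conditions (C1)–(C3), including the definition of $\Theta$, hold with a constant smaller than $L$, and $\min\beta_1>2a$. Moreover, $G$ is absolutely continuous with a locally square-integrable derivative.

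Let $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_V$ be the sets of laws satisfying (C1)–(C3) under the three specifications. The density bounds in (C1) are not among the conditions listed by Lin et al. (2022). Together with (2.1), they replace the uniqueness and invertibility conditions of that paper. For binary responses, (C3) permits only $\Theta_1$, which suffices by Corollary 1. The first part of (C5) says that the true law is interior, and the second is automatic when $r\ge1$.

**Theorem 1.** *Let $s,r>0$ and $\Theta=\Theta_q$, with $q=1$ or $2$, and assume* (C4). *Uniformly over $\mathcal P_q$, the pilot estimators of $\beta$ and $g$ are consistent in the supremum norm on $[-1,1]$, and*

$$\hat\tau-\tau=\begin{cases}O_p(n^{-1/2}),&\alpha>1/2,\\ O_p(n^{-\alpha}\log^5n),&\alpha\le1/2.\end{cases}$$

To describe the efficiency bound, consider paths $\theta_t=\theta+t\dot\theta$. The components of $\dot\theta$ are infinitely differentiable, those defined on $\mathbb R$ have compact support, and the coefficient part $h$ satisfies $\int h_1=0$. The derivatives of $\tau$ and $m_\theta$ along the path are

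$$\dot\tau=\tau(\dot\theta),\qquad \dot m=\dot G(Z)\,\mathbf X'h(U)+H(Z),$$

where $H$ is the derivative of $G$ along the path. Let $\mathcal D$ be the linear space of these $\dot m$. Define $\gamma^*(\mathbf X,U)$ by requiring that $\Sigma\gamma^*$ lie in the $L_2$ closure of $\mathcal D$ and that $E(\gamma^{*\prime}\dot m)=\dot\tau$ for every path. Its existence is part of the next theorem. Put

$$\sigma^2=E(\gamma^{*\prime}\Sigma\gamma^*)=\sup_{\dot m\ne0}\frac{\dot\tau^2}{E(\dot m'\Sigma^{-1}\dot m)}.\tag{3.1}$$

This has the form of the conditional moment bound of Chamberlain (1987). As in Bickel et al. (1998), an estimator is efficient if it is asymptotically linear and its influence function is the canonical gradient.

**Theorem 2.** *Let $\alpha>1/2$ and $\Theta=\Theta_q$, with $q=1$ or $2$. Under Conditions* (C1)–(C5),

$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\gamma^*(\mathbf X_i,U_i)'\varepsilon_i+o_p(1)\xrightarrow{d}N(0,\sigma^2),\qquad\hat\sigma^2\xrightarrow{p}\sigma^2,\tag{3.2}$$

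*and $\hat\tau$ is efficient in $\mathcal P_q$.*

For example, a Lipschitz link and any $s>1/2$ suffice. The corollary relates this result to model (1.1).

**Corollary 1.** *Assume the conditions of Theorem 2 and model* (1.1).

(a) *If $q=1$ and the conditional law of $Y$ belongs to a one-parameter natural exponential family, then $\hat\tau$ remains efficient when $\mathcal P_1$ is restricted by* (1.1), *and even when the family is known.*

(b) *If $q=2$ and $\dot g$ has one sign and is bounded away from zero on $[-dL,dL]$, then $\hat\tau$ remains efficient when $\mathcal P_2$ is restricted by* (1.1).

The smoothness requirement is sharp. By (2.1), $\tau$ is a known constant if $\psi_g=0$ and $\psi$ is almost everywhere a constant multiple of $e_1$. We call every other $\tau$ nontrivial.

**Theorem 3.** *Let $\alpha<1/2$ and $q=1$ or $2$, and let $\tau$ be nontrivial and satisfy* (C4). *Put $\kappa=\max\{2\alpha/(2\alpha+1),\,1/4\}<1/2$. For all sufficiently large $L$, there is $c>0$ such that*

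$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P_q}P\big(|\tilde\tau-\tau|\ge cn^{-\kappa}\big)\ge\frac14,$$

*where the infimum is over all estimators. This remains true if $Y$ is known to be conditionally normal with variance one.*

Theorems 1 and 3 show that the two orders of smoothness interact. For instance, $\sqrt n$-consistency fails when $s=r=0.7$, although each exceeds $1/2$. In the proof, small changes of $\beta$ shift the phase of an oscillating link, and a design correlated with that phase imitates a smooth change of $\theta$.

Finally, we return to the smoothness assumed by Lin et al. (2022). Here neither an exponential family, nor monotonicity of $g$, nor smoothness of $\psi_g$ is needed.

**Theorem 4.** *Let $\Theta=\Theta_V$, and assume* (C1)–(C3) *and* (C5). *Let $\psi$ and $\psi_g$ be bounded and measurable on $[-1,1]$, with the support of $\psi_g$ interior to the range of $Z$; the latter is automatic unless $\beta\equiv e_1$. Then* (3.2) *holds, and $\hat\tau$ is efficient in $\mathcal P_V$. The same statement holds for $\Theta_1$ and $\mathcal P_1$ with $s=r=2$, and Corollary* 1(a) *then applies.*

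**Example 1.** Let $d=2$, let the design be uniform, and take $\beta\equiv e_1$, $g(z)=z$ on $[-2,2]$, $Y|\mathbf X,U\sim N\{\mu,V(\mu)\}$, and $\tau=\int\beta_2$. In (3.1), the term $\dot G(X_1)X_2h_2(U)$ is orthogonal to all other terms of $\dot m$. Also, $\dot G'\Sigma^{-1}\dot G$ equals $1/V$ under $\Theta_1$, and $1/V+\dot V^2/(2V^2)$ under $\Theta_V$. Hence the bound based on the mean alone exceeds the bound of Theorem 4 by the factor

$$1+\frac{E\{\dot V^2/(2V^2)\}}{E(1/V)}.$$

For $V(\mu)=2+\sin(M\mu)$, this factor is unbounded in $M$. The gain is of the kind known for quadratic estimating functions in parametric models (Crowder (1987)).

## 4. Discussion

For unknown designs satisfying (C1), the threshold for $\sqrt n$-estimation of the functionals in (C4) is $\min(s,r,sr)=1/2$. At the threshold itself, we obtain $n^{-1/2}$ only up to a logarithmic factor. Below it, our upper and lower rates do not match. A known or smooth design density may lower the threshold.

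The estimator requires $a$, $L$, and lower bounds on $s$ and $r$. Unlike the algorithm of Lin et al. (2022), it is not designed for speed, because both the net search and the supremum in (2.3) may be expensive. A fast procedure with the same guarantees remains to be found.

## Supplementary Material

### S1. Notation

The constants $C$ and $c$ depend only on $d,s,r,a,L,\psi,\psi_g$, unless indicated. For $\theta,\tilde\theta\in\Theta$, write $\Delta\beta=\tilde\beta-\beta$, and define $\Delta G$, $\Delta m$ and $\Delta\tau$ likewise. Put $Z=x'\beta(u)$, $y=(x_2,\dots,x_d)'$ and $\partial_1=\partial/\partial x_1$. Terms involving $y$ are omitted if $d=1$. In Lemmas 1–4, $\Theta=\Theta_q$, and $\iota$ is the first unit vector of $\mathbb R^q$.

Weights $w:[-1,1]^{d+1}\to\mathbb R^q$ are extended by zero to $|x_1|>1$. Let $\mathcal W$ be the space of measurable weights that vanish for $|x_1|>1-\eta$, for some margin $\eta\in(0,1)$, are twice continuously differentiable in $x_1$, and have bounded

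$$[w](u)=\max_{0\le j\le2}\sup_x|\partial_1^jw(x,u)|.$$

At a given $\theta$, define

$$Aw(u)=-\frac1{\beta_1(u)}\int\partial_1\{x\,w(x,u)'\}\,G(Z)\,dx,\qquad Bw(z)=\iint\frac{w(x,u)}{\beta_1(u)}\,dy\,du,$$

where $x_1$ in the second integral solves $Z=z$. Thus $\int w'H(Z)\,dx\,du=\int(Bw)'H\,dz$.

For $p:[-1,1]\to\mathbb R^d$, let $\Pi p=p-\frac12e_1\int\beta'p\,du$. Then $\Pi^2=\Pi$, $\int\beta'\Pi p=0$, and the kernel of $\Pi$ consists of the constant multiples of $e_1$. By (2.1), $\int(\Pi p)'\Delta\beta=\int p'\Delta\beta$. Finally, put

$$\mathcal W_0=\{w\in\mathcal W:\Pi Aw=0,\ Bw=0\}.$$

### S2. Lemmas

**Lemma 1.** *If $w\in\mathcal W$ has margin $\eta$, then*

$$\Big|\int w'\Delta m-\int(Aw)'\Delta\beta-\int(Bw)'\Delta G\Big|\le C_\eta\int[w](u)\big\{|\Delta\beta(u)|^2+|\Delta\beta(u)|\,\|\Delta m(\cdot,u)\|\big\}du.$$

*Proof.* Because $\Delta m=\Delta G(Z)+\tilde G(x'\tilde\beta)-\tilde G(Z)$, it suffices to bound, for each $u$,

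$$D(u)=\int w'\{\tilde G(x'\tilde\beta)-\tilde G(Z)\}\,dx-(Aw)'\Delta\beta.$$

Put $v=\Delta\beta/\beta_1$. If $\sum_j|v_j|\ge\eta$, then $|D|\le C[w]\le C_\eta[w]|\Delta\beta|^2$.

Otherwise, let $Sx=x+(v'x)e_1$. This map has Jacobian $1+v_1>0$ and satisfies $(Sx)'\beta=x'\tilde\beta$. Moreover, $w(Sx,u)=0$ when $|x_1|>1$. Hence

$$\int w'\tilde G(Z)\,dx=(1+v_1)\int w(Sx,u)'m_{\tilde\theta}(x,u)\,dx.$$

Taylor's formula in $x_1$ gives $(1+v_1)w(Sx,u)=w+\partial_1\{(v'x)w\}+O([w]|v|^2)$. Since $(Aw)'\Delta\beta=-\int\partial_1\{(v'x)w\}'m_\theta\,dx$, we obtain

$$D(u)=-\int\partial_1\{(v'x)w\}'\Delta m\,dx+O([w]|v|^2).$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.** *The following hold, with constants and margins uniform over $\theta\in\Theta$.*

(a) *There is a linear map $R$ from bounded measurable $p$ into $\mathcal W$ such that $ARp=\Pi p$, $BRp=0$, $Re_1=0$, and $[Rp](u)\le C\{|p(u)|+\|p\|\}$.*

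(b) *Under* (C4), *there is $w^\circ\in\mathcal W$ with $\Pi Aw^\circ=\Pi\psi$, $Bw^\circ=\psi_g\iota$, and $[w^\circ]\le C$.*

*Proof.* (a) Choose $z_1\in[-a,a]$ with $|g(z_1)-g(0)|\ge1/L$. By equicontinuity, there is $c_0\in(0,a/2)$, not depending on $\theta$, such that $g$ varies by at most $1/(8L)$ over distances up to $4c_0$. In particular, $|z_1|>4c_0$.

Convolve the indicator of the interval between $2c_0\,\mathrm{sign}(z_1)$ and $z_1$ with a fixed smooth density supported in $[-c_0,c_0]$. The result $\phi_0$ satisfies $|\int\dot\phi_0g|\ge1/(2L)$. A multiple $\phi$ of $\phi_0$ therefore has $-\int\dot\phi g=1$, support in $\{c_0\le|z|\le3a/2\}$, and uniformly bounded derivatives of orders $0$, $1$ and $2$.

Let $K_\varrho$ be the uniform density on $[-\varrho,\varrho]^{d-1}$, with $\varrho=a/(4dL)$. Write $\bar p=\Pi p$ and set $Rp=\beta_1\bar w(Z,y,u)\iota$, where

$$\bar w(z,y,u)=K_\varrho(y)\phi(z)\Big\{\frac{\beta(u)'\bar p(u)}z+\frac3{\varrho^2}\sum_{j\ge2}x_j\bar p_j(u)\Big\}.$$

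On its support, $|x_1|\le(3a/2+a/4)/(2a)=7/8$, and the bound on $[Rp]$ follows. In the coordinates $(z,y)$,

$$ARp=-\iint\partial_z(x\bar w)\,g(z)\,dz\,dy.$$

The density $K_\varrho$ has mean zero and covariance $\varrho^2I/3$. Thus $(ARp)_j=\bar p_j$ for $j\ge2$. Since $\beta'x=z$, we also have $\beta'ARp=\beta'\bar p$. As $\beta_1>0$, it follows that $ARp=\bar p$. Lastly, $BRp(z)=\iota\,z^{-1}\phi(z)\int\beta'\bar p=0$.

(b) Let $\psi_g$ vanish for $|z|>1-\eta_0$, and put $I=\{u:\beta_1(u)\ge1-\eta_0/2\}$. From $2=\int\beta_1\le L|I|+2-\eta_0$, we get $|I|\ge\eta_0/L$. With $\varrho_0=\eta_0/(4dL)$, define

$$w_0=\beta_1(u)K_{\varrho_0}(y)\psi_g(Z)\frac{1_I(u)}{|I|}\,\iota.$$

This weight has margin $\eta_0/4$ and satisfies $Bw_0=\psi_g\iota$. Take $w^\circ=w_0+R(\psi-Aw_0)$. ∎

**Lemma 3.** *For all $\theta,\tilde\theta\in\Theta$, we have $\|\Delta\beta\|\le C\|\Delta m\|$. Consequently, for $w^\circ$ as in Lemma 2 and every $v\in\mathcal W_0$,*

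$$\Big|\Delta\tau-\int w^{\circ\prime}\Delta m\Big|\le C\|\Delta m\|^2,\qquad\Big|\int v'\Delta m\Big|\le C_v\|\Delta m\|^2.\tag{S.1}$$

*Proof.* First suppose that $\Delta m=0$. If $\beta(u)$ and $\tilde\beta(u)$ are not parallel, choose $b$ with $b'\tilde\beta(u)=0$ and $b'\beta(u)=1$. For $|z|<2a$, move from the interior point $ze_1/\beta_1(u)$ in the direction $b$. This shows that $g$ is locally constant on $(-2a,2a)$, contrary to (2.1).

Hence $\tilde\beta(u)=k(u)\beta(u)$ with $k(u)>0$, and $g(z)=\tilde g\{k(u)z\}$ for $|z|\le2a$. If $\varrho=k(u_1)/k(u_2)<1$, then $g(z)=g(\varrho^jz)\to g(0)$ on this interval, again contrary to (2.1). So $k$ is constant, and the normalization gives $k=1$. Thus $\Delta\beta=0$, and $\Delta G=0$ on $[-1,1]$.

In general, Lemma 1 with $w=R\Delta\beta$ gives

$$\|\Delta\beta\|^2\le C\|\Delta\beta\|\,\|\Delta m\|+C\|\Delta\beta\|_\infty\|\Delta\beta\|^2.$$

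This proves the first claim when $\|\Delta\beta\|_\infty\le1/(2C)$. The pairs with $\|\Delta\beta\|_\infty\ge1/(2C)$ form a compact set under locally uniform convergence. On that set, $\|\Delta m\|$ is continuous and positive, hence bounded away from zero, while $\|\Delta\beta\|$ is bounded. This proves the first claim for all pairs, and Lemma 1 then gives (S.1). ∎

Write $\mathcal D^\perp$ for the orthogonal complement of $\mathcal D$ in Lebesgue $L_2$.

**Lemma 4.** *Under* (C5), *$\mathcal W_0$ is dense in $\mathcal D^\perp$.*

*Proof.* Integration by parts gives $Aw=\int x\,w'\dot G(Z)\,dx$. Thus $A$ extends to a bounded operator on $L_2$, as do $B$ and $R$, and

$$\int w'\dot m=\int(Aw)'h+\int(Bw)'H.$$

Hence $v\in\mathcal D^\perp$ if and only if $Bv=0$ and $\Pi Av=0$.

Take such a $v$, and a smooth $v_1$, compactly supported in the open cube, with $\|v_1-v\|\le\epsilon$. Let $\chi_j(x_1)$ be smooth cutoffs, compactly supported in $(-1,1)$, that equal one on the support of $v_1$ and increase to one. The scalar function $B\chi_j$ is smooth. It is positive on the compact image of the support of $v_1$ under $Z$, and this image contains the support of $Bv_1$. Therefore

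$$v_2=v_1-\chi_j\,\frac{Bv_1}{B\chi_j}(Z)$$

belongs to $\mathcal W$ and satisfies $Bv_2=0$. By dominated convergence and the Cauchy–Schwarz inequality,

$$\|v_2-v_1\|^2\le\int\frac{|Bv_1|^2}{B\chi_j}\ \longrightarrow\ \int\frac{|B(v_1-v)|^2}{B1}\le\|v_1-v\|^2.$$

So $\|v_2-v\|\le3\epsilon$ for large $j$. Finally, $v_2-RAv_2\in\mathcal W_0$, and $\|RAv_2\|=\|RA(v_2-v)\|\le C_\theta\epsilon$. ∎

The next two lemmas apply to all three specifications, with $\theta$ the true parameter. Call a bounded weight $w$ *admissible* if, for some $\nu>1$ with $\rho_n^\nu=o(b_n)$,

$$\Big|\Delta\tau-\int w'\Delta m\Big|\le C_w\|\Delta m\|^\nu\quad\text{for all }\tilde\theta\in\Theta.\tag{S.2}$$

The value $\nu=2$ is always allowed.

**Lemma 5.** *Assume* (C1)–(C3), *and let $w$ be admissible. With probability tending to one, $\|\hat m-m_\theta\|\le\rho_n/2$ and the weights $w/f$ satisfy* (2.3). *The convergence is uniform over laws for which $\nu$ is fixed and $\|w\|_\infty$ and $C_w$ are bounded.*

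*Proof.* A Hölder ball of order $s$ on a bounded interval has supremum-norm entropy at most $C\epsilon^{-1/s}$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Also,

$$\|\Delta m\|_\infty\le\sup_{|z|\le dL}|\Delta G(z)|+C\|\Delta\beta\|_\infty^{\min(r,1)}.$$

Hence $\{m_\theta\}$ has entropy at most $C\epsilon^{-1/\alpha}$, and $\log|\mathcal N|\le Cn\delta_n^2$.

The pilot minimizes the average of $|\Delta m|^2-2\varepsilon'\Delta m$. Replace $\varepsilon$ by $\varepsilon1(|\varepsilon|\le\log^3n)$. By (C3), this changes no observation with probability tending to one. The truncated loss has mean $E|\Delta m|^2+O(1/n)$, variance at most $CE|\Delta m|^2$, and absolute value at most $C\log^3n$. Bernstein's inequality and a union bound show that, with probability tending to one, its average is within $\frac12E|\Delta m|^2+C\delta_n^2\log^3n$ of $E|\Delta m|^2$ throughout $\mathcal N$. Comparison with the net point nearest to $m_\theta$ gives

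$$\|\hat m-m_\theta\|^2\le C\delta_n^2\log^3n=o(\rho_n^2).$$

On this event, the left side of (2.3) at $\gamma=w/f$ is at most

$$2C_w(2\rho_n)^\nu+2\sup_{\|\Delta m\|\le2\rho_n}\big|(P_N-P)(w'\Delta m/f)\big|.$$

For a uniformly bounded class of $L_2(P)$ radius less than $\rho$, with bracketing integral $J=\int_0^\rho\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$, the expected supremum is at most $C\{J/\sqrt N+J^2/(N\rho^2)\}$ (van der Vaart and Wellner (1996), Lemma 3.4.2). If $\alpha>1/2$, then $J=O(\rho_n^{1-1/(2\alpha)})=O(\sqrt n\rho_n^2)$, so the expectation is $O(\rho_n^2)$. If $\alpha\le1/2$, Dudley's chaining bound gives

$$O\Big(n^{-\alpha}+n^{-1/2}\int_{n^{-\alpha}}^1\epsilon^{-1/(2\alpha)}d\epsilon\Big)=O(n^{-\alpha}\log n).$$

Both bounds are $o(b_n)$, and Markov's inequality applies. ∎

On the event of Lemma 5, we have $\theta\in\hat\Theta$, so

$$\big|\tau(\hat\theta)+P_N\{\hat\gamma'(T-\hat m)\}-\tau-P_N(\hat\gamma'\varepsilon)\big|\le b_n.\tag{S.3}$$

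**Lemma 6.** *Assume* (C1)–(C3), (C5) *and $\alpha>1/2$. Suppose that $w^\circ$ is admissible and that the admissible weights are dense in $w^\circ+\mathcal D^\perp$. Then $\gamma^*$ exists,* (3.2) *holds, and $\hat\tau$ is efficient.*

*Proof. Step 1: the paths.* By (C5), $\theta_t\in\Theta$ for small $t$. Moreover, $m_{\theta_t}\to m_\theta$ uniformly, and $(m_{\theta_t}-m_\theta)/t\to\dot m$ in $L_2$. For the last claim, write

$$\frac{G(Z+tx'h)-G(Z)}t=x'h\int_0^1\dot G(Z+vtx'h)\,dv,$$

and approximate $\dot G$ in $L_2$ by continuous functions. This is valid because the perturbed indices have uniformly bounded densities.

By (S.2), $\dot\tau=\int w^{\circ\prime}\dot m$, which is continuous in $\dot m$. The Riesz theorem, with inner product $E(\dot m_1'\Sigma^{-1}\dot m_2)$, therefore yields $\gamma^*$. By construction, $f\gamma^*\in w^\circ+\mathcal D^\perp$.

*Step 2: the weights.* Cubic partitioning estimates are $L_2$-consistent for every square-integrable response if the cell side tends to zero and $n$ times the cell volume tends to infinity (Györfi et al. (2002), Theorem 4.2). Truncating eigenvalues is a projection onto a convex set containing $\Sigma$. Thus $\hat\Sigma$ is bounded and $L_2$-consistent. By sample splitting and dominated convergence,

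$$P_N|(\hat\Sigma-\Sigma)\gamma|^2=o_p(1)\quad\text{for each fixed }\gamma\in L_2.\tag{S.4}$$

For admissible $w$, Lemma 5 gives $P_N(\hat\gamma'\hat\Sigma\hat\gamma)\le E(w'\Sigma w/f^2)+o_p(1)$. Letting $w$ approach $f\gamma^*$, we obtain

$$P_N(\hat\gamma'\hat\Sigma\hat\gamma)\le\sigma^2+o_p(1).\tag{S.5}$$

In particular, $P_N|\hat\gamma|^2=O_p(1)$.

For $t=\delta_n$, both $\theta$ and $\theta_t$ lie in $\hat\Theta$ with probability tending to one. Subtract their constraints in (2.3) and divide by $t$. Since $b_n/\delta_n\to0$, Step 1 and the Cauchy–Schwarz inequality give

$$P_N(\hat\gamma'\dot m)\xrightarrow{p}\dot\tau=E(\gamma^{*\prime}\dot m).$$

This convergence extends to the closure of $\mathcal D$, and so to $\Sigma\gamma^*$. By (S.4), both $P_N(\hat\gamma'\hat\Sigma\gamma^*)$ and $P_N(\gamma^{*\prime}\hat\Sigma\gamma^*)$ then tend to $\sigma^2$. Expanding the square and using (S.5) gives $P_N|\hat\gamma-\gamma^*|^2=o_p(1)$ and $P_N(\hat\gamma'\hat\Sigma\hat\gamma)\xrightarrow{p}\sigma^2$.

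Given the first half and all covariates, the residuals in the second half are independent and centered, with bounded variances. Hence $P_N\{(\hat\gamma-\gamma^*)'\varepsilon\}=o_p(n^{-1/2})$. Now (S.3), averaged over the two runs, proves (3.2).

*Step 3: $\gamma^{*\prime}\varepsilon$ is a gradient.* Let $P_t$ be any submodel that is differentiable in quadratic mean, with score $S$, joint densities $p_t$, design densities $f_t$, and regression functions $m_t$. Integrating over the response gives

$$f_t(m_t-m_\theta)=\int\varepsilon(\sqrt{p_t}+\sqrt{p_0})(\sqrt{p_t}-\sqrt{p_0}).$$

By (C1) and (C3), $\|m_t-m_\theta\|=O(t)$, and similarly $\|f_t-f\|=O(t)$. For admissible $w$, (S.2) therefore gives

$$\tau(P_t)-\tau=\int w'(m_t-m_\theta)+o(t)=E_t(w'\varepsilon/f)+o(t)=tE(Sw'\varepsilon/f)+o(t).$$

The last equality holds because $w'\varepsilon/f$ has bounded second moments under $P_t$. Letting $w\to f\gamma^*$ shows that the derivative is $E(S\gamma^{*\prime}\varepsilon)$.

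*Step 4: the gradient is canonical.* Let $T_M$ be $T1(|T|\le M)$ minus its conditional mean, and put $\Sigma_M=E(\varepsilon T_M'|\mathbf X,U)$. Then $\Sigma_M\to\Sigma$ uniformly as $M\to\infty$. For large $M$ and small $t$, the density

$$p_0\{1+T_M'\Sigma_M^{-1}(m_{\theta_t}-m_\theta)\}$$

has regression function $m_{\theta_t}$ and belongs to the model by (C5). By Step 1, its score is $T_M'\Sigma_M^{-1}\dot m$, which tends to $\varepsilon'\Sigma^{-1}\dot m$ in $L_2$. Letting $\dot m\to\Sigma\gamma^*$ shows that $\gamma^{*\prime}\varepsilon$ is a limit of scores. ∎

### S3. Proofs of the main results

**Proof of Theorem 1.** The first part of the proof of Lemma 3 shows that $m_\theta$ determines $\beta$ and $g$ on $[-1,1]$. By compactness, this inverse map is uniformly continuous, so consistency follows from Lemma 5.

By Lemmas 2 and 3, $w^\circ$ is admissible with uniform constants. Comparing $\hat\gamma$ with $w^\circ/f$ gives $P_N|\hat\gamma|^2\le C$ with probability tending to one uniformly. The conditional variance of $P_N(\hat\gamma'\varepsilon)$ is then at most $C/n$. By (S.3), the error is $O_p(n^{-1/2}+b_n)$. ∎

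**Proof of Theorem 2.** By (S.1), every element of $w^\circ+\mathcal W_0$ is admissible. Apply Lemmas 4 and 6. ∎

**Proof of Corollary 1.** A gradient remains a gradient in a smaller model, so only Step 4 of Lemma 6 needs checking.

For (a), use the member of the exponential family with mean $m_{\theta_t}$. By (C3), it is an exponential tilt with parameter $(m_{\theta_t}-m_\theta)/V+O(|m_{\theta_t}-m_\theta|^2)$. It lies in $\mathcal P_1$ for small $t$ by (C5), and its score is $\varepsilon\dot m/V$.

For (b), the perturbed link is strictly monotone on $[-dL,dL]$ for small $t$. Every function of the index is then a function of the mean, so the submodels in Step 4 satisfy (1.1). ∎

**Proof of Theorem 3.** We compare two mixtures in which the design and the regression function are perturbed together, a device taken from Robins et al. (2009). See Aronow and Lopatto (2026) for related lower bounds under rough designs. In this proof, $m$ denotes the conditional mean of $Y$, the law of $Y$ is $N(m,1)$, and constants do not depend on $L$.

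*Step 1: a smooth alternative.* Choose $z_0\in(0,a/2)$. Let $\theta^0$ have $\beta^0\equiv e_1$ and $g^0(z)=\exp\{-1/(z-z_0)\}1(z>z_0)$.

If $\psi$ is not a constant multiple of $e_1$, choose a smooth $h$ with $\int h_1=0$ and $\int\psi'h\ne0$, and take $H=0$. Otherwise $\psi_g\neq0$. After reflecting $\mathbf X$ if necessary and decreasing $z_0$, choose a smooth $H$, compactly supported in $(z_0,1)$, with $\int\psi_gH\ne0$, and take $h=0$. In both cases, $\theta_t=(\beta^0+th,\,g^0+tH)$ has $\dot\tau\ne0$, and

$$m_{\theta_t}=m_{\theta^0}+t\dot m+O(t^2),\qquad|\dot m(x,u)|\le C\dot g^0(x_1).$$

*Step 2: rough alternatives.* Let $\phi$ be smooth, with $0\le\phi\le1$, support in $(-1,1)$, and $\phi=1$ on $[-1/2,1/2]$. Let $\lambda_j$, $j\in\mathbb Z$, be independent and uniform on $[-\pi,\pi]$. For large $k$, put

$$\xi(v)=\sum_j\lambda_j\phi(kv-j).$$

At each $v$, at most two terms are present, and one has coefficient one. Hence $|\xi|\le2\pi$, $E\xi(v)=0$, $E\xi(v)^2\ge1$, and $\xi(v)$ is uniform modulo $2\pi$. For bounded $p$, the integral $\int_{-1}^1p\xi$ has variance $O(1/k)$.

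Let $\chi$ be smooth, zero on $(-\infty,z_0/2]$, and one on $[z_0,\infty)$. Put $\delta=k^{-s}$ and $t_0=k^{-\alpha}$. There are three cases.

(i) If $r\ge1$, then $\alpha=s$. Take $\beta_\lambda=e^{\delta\xi(u)}e_1$, $g_\lambda=g^0$, and $\omega_\lambda=\delta\xi(u)x_1\dot g^0(x_1)$.

(ii) If $r<1$ and $s\le1$, then $\alpha=sr$. Take $\beta_\lambda=e^{\delta\xi(u)}e_1$ and

$$g_\lambda(z)=g^0(z)+\delta^r\chi(z)\cos(\delta^{-1}\log z),$$

$$\omega_\lambda=\delta^r\chi(x_1)\cos\{\delta^{-1}\log x_1+\xi(u)\}+\delta\xi(u)x_1\dot g^0(x_1).$$

(iii) If $r<1<s$, then $\alpha=r$. Take $\beta_\lambda=e_1$, $g_\lambda=g^0+k^{-r}\chi\xi$, and $\omega_\lambda=k^{-r}\chi(x_1)\xi(x_1)$.

In each case, uniformly in $\lambda$, $x$ and $u$,

$$m_\lambda:=g_\lambda(x'\beta_\lambda)=m_{\theta^0}+\omega_\lambda+O(t_0^2).$$

In case (ii), the error is $O(\delta^{1+r})$, which is $O(\delta^{2r})$. Furthermore, $E\omega_\lambda=0$, $|\omega_\lambda|\le Ct_0$, and $\omega_\lambda=0$ for $x_1\le0$. On $\{x_1>z_0\}$, for large $k$,

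$$(E\omega_\lambda^2)^{1/2}\ge ct_0\dot g^0(x_1),\qquad|\omega_\lambda|\le C(E\omega_\lambda^2)^{1/2}.\tag{S.6}$$

In case (ii), this holds because the cosine has variance $1/2$ and $\delta=o(\delta^r)$.

To meet (2.1), put $c_\lambda=\frac12\int\beta_{\lambda,1}$ and $\theta_\lambda=(\beta_\lambda/c_\lambda,\,g_\lambda(c_\lambda\,\cdot))$. This leaves $m_\lambda$ unchanged. A function bounded by $C\epsilon^b$ with Lipschitz constant $C\epsilon^{b-1}$, where $0<b\le1$, has a bounded Hölder norm of order $b$. Thus $\theta_\lambda$ and $\theta_t$ belong to $\Theta_q$ when $L$ and $k$ are large and $t$ is small, with $g_2=g^2+1$ if $q=2$.

In cases (i) and (ii), $c_\lambda-1=o_p(\delta)$, and in case (iii), $c_\lambda=1$. Since $\psi_g$ is smooth, a change of variables shows that the rescaling changes $\tau$ by $O(|c_\lambda-1|)$. The variance bound for $\int p\xi$, together with the Riemann–Lebesgue lemma in case (ii), now gives

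$$\tau(\theta_\lambda)=\tau(\theta^0)+o_p(t_0).\tag{S.7}$$

*Step 3: the design.* Put $t=c_1t_0$. Define $\zeta_\lambda=t\dot m\,\omega_\lambda/E\omega_\lambda^2$ on $\{x_1>z_0\}$, and $\zeta_\lambda=0$ elsewhere. By (S.6), $|\zeta_\lambda|\le1/2$ if $c_1$ is small. Let

$$f_\lambda(x,u)=2^{-d-1}\{1+\zeta_\lambda(x,u)-\zeta_\lambda(-x,u)\}.$$

For every $\lambda$, this is a density under which $U$ and $|X_1|$ each have a uniform law. Conditions (C1) and (C3) hold for large $L$. At every $(x,u)$,

$$E(2^{d+1}f_\lambda)=1,\qquad E(2^{d+1}f_\lambda\omega_\lambda)=t\dot m.\tag{S.8}$$

Let $Q_1$ be the mixture over $\lambda$ of the $n$-sample laws with design $f_\lambda$ and mean $m_\lambda$. Let $Q_0$ be the corresponding mixture with design $f_\lambda$ and mean $m_{\theta_t}$. The covariates have the same joint law under $Q_0$ and $Q_1$.

*Step 4: the divergence.* Put $W_i=U_i$ in cases (i) and (ii), and $W_i=|X_{i1}|$ in case (iii). The likelihood of observation $i$ depends only on the $\lambda_j$ with $|kW_i-j|<1$. Call $i$ isolated if $|W_i-W_l|\ge2/k$ for all $l\ne i$. Given the covariates, the blocks of $\lambda$ attached to isolated observations are independent of each other and of the remaining coordinates. The conditional law of the responses factorizes accordingly.

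Write $D_\lambda=m_\lambda-m_{\theta_t}=O(t_0)$. At an isolated observation, the posterior of its block has density $2^{d+1}f_\lambda$ relative to the prior. By (S.8), the posterior mean of $D_\lambda$ is $O(t_0^2)$. With $\lambda$ and $\tilde\lambda$ drawn independently from this posterior, the chi-squared divergence for that response is

$$E\exp(D_\lambda D_{\tilde\lambda})-1\le(ED_\lambda)^2+Ct_0^4\le Ct_0^4.$$

This also bounds its Kullback–Leibler divergence. By convexity, the remaining responses contribute at most $Ct_0^2$ times their number, whose expectation is at most $4n^2/k$. Hence

$$KL(Q_1,Q_0)\le C\big(nt_0^4+n^2t_0^2/k\big).$$

Take $k=Mn^{\kappa/\alpha}$. The right side is at most $C(M^{-4\alpha}+M^{-1-2\alpha})$, so the total variation distance is at most $1/4$ for a large constant $M$. The two error probabilities of any test of $Q_0$ against $Q_1$ then sum to at least $3/4$.

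Under $Q_0$, we have $\tau=\tau(\theta^0)+t\dot\tau$, while (S.7) holds under $Q_1$. Every estimator therefore errs by at least $t|\dot\tau|/3$, with probability at least $3/8-o(1)$, under one of the mixtures. Since $t$ is a constant multiple of $n^{-\kappa}$, the theorem follows. ∎

**Proof of Theorem 4.** We verify the hypotheses of Lemma 6 with $\nu=7/5$. This value is allowed because $\rho_n^{7/5}=n^{-14/25}\log^{14/5}n=o(b_n)$. Lemmas 1–4 are applied to the first component, and $\mathcal D_1$ denotes the space $\mathcal D$ for $\Theta_1$. Write $F(\mu)=\mu^2+V(\mu)$, so that $m_\theta=(\mu,F(\mu))'$.

Let $J$ be a compact interval, interior to the range of $Z$, that contains $[-a,a]$ and the support of $\psi_g$. Constants may now depend on $\theta$ and $J$. On $J$, the function $B1$ is bounded away from zero, because it dominates a positive continuous function $B\chi_j$ as in Lemma 4. By Lemma 3 and the Lipschitz bounds on $g$, $\tilde g$ and $\tilde F$,

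$$\|\Delta g\|_{L_2(J)}\le C\|\Delta g(Z)\|\le C\|\Delta m\|,\qquad\|\Delta V\|_{L_2(g(J))}\le C\|\Delta V(\mu)\|\le C\|\Delta m\|.$$

Suppose that $\varphi\in C^2_{2L}$ has $|\dot\varphi|=M$ at some point of a fixed interval. Then $|\dot\varphi|\ge M/2$ on a subinterval of length $cM$, so $\int\varphi^2\ge cM^5$. The interval $g(J)$ is nondegenerate by (2.1). Therefore

$$\sup_J|\Delta\dot g|+\sup_{g(J)}|\Delta\dot V|\le C\|\Delta m\|^{2/5}.\tag{S.9}$$

*An admissible weight.* The weight $w_0=(\psi_g/B1)(Z)$ is bounded and vanishes unless $Z\in J$. Taylor's formula, Lemma 3 and (S.9) give

$$\int w_0\Delta\mu=\int\psi_g\Delta g+\int(Aw_0)'\Delta\beta+O(\|\Delta m\|^{7/5}),$$

where $A$ is extended as in Lemma 4. By Lemmas 1–3, the weight with first component $w_0+R(\psi-Aw_0)$, and second component zero if present, is admissible. Together with Lemma 4 and (S.1), this proves the assertion for $\Theta_1$. The proof of Corollary 1(a) is unchanged.

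*Density for $\Theta_V$.* The space $\mathcal D$ consists of the vectors $(\dot\mu,\ \dot F(\mu)\dot\mu+H_V(\mu))'$, with $\dot\mu\in\mathcal D_1$ and $H_V$ smooth. Thus the elements of $\mathcal D^\perp$ are

$$v_1\,(1,0)'+v_2\,(-\dot F(\mu),1)',$$

where $v_1\in\mathcal D_1^\perp$ and $E_0(v_2|\mu)=0$. Here $E_0$ refers to the uniform law on the cube. Lemma 4 and (S.1) handle the first term.

For the second, write $1_J=1(Z\in J)$ and define

$$Q_Jv=1_J\Big\{v-\frac{E_0(v1_J|\mu)}{E_0(1_J|\mu)}\Big\}.$$

This is an orthogonal projection, and it maps bounded functions to bounded functions. As $J$ increases to the interior of the range of $Z$, we have $Q_Jv_2\to v_2$ in $L_2$. Indeed, $E_0(v_21_J|\mu)^2/E_0(1_J|\mu)$ tends to zero almost surely and is dominated by $E_0(v_2^2|\mu)$.

Applying $Q_J$ to truncations of $v_2$, we can therefore approximate $v_2$ by a bounded $\bar v$ that vanishes unless $Z\in J$ and is orthogonal to every function of $\mu$. For such a $\bar v$, we have $\int\bar v\,\Delta V(\mu)=0$. Hence, by (S.9),

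$$\int\bar v\,(-\dot F(\mu),1)\,\Delta m=\int\bar v\,\{\tilde F(\tilde\mu)-\tilde F(\mu)-\dot F(\mu)\Delta\mu\}=O(\|\Delta m\|^{7/5}).$$

Adding $\bar v\,(-\dot F(\mu),1)'$ to an admissible weight thus preserves admissibility. The density hypothesis of Lemma 6 holds, and the theorem follows. ∎
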